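# The Limits of Pivot Selection in the QuickCorners Algorithm for Record Matching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A record matching query can be designed from examples by searching for the best conjunction of similarity thresholds. The QuickCorners algorithm of Chaudhuri, Chen, Ganti and Kaushik performs this search by branching on a random negative example, the *pivot*. Its authors left its analysis open. We give the analysis and bound how much any other choice of pivots can help. We consider joins with at most $d$ predicates, for fixed $d\ge3$, when no false match is allowed and the $n$ points of the negative skyline have distinct values in each of a fixed number of dimensions.

Without pruning, random pivots lead to $\Theta(n^{d-1})$ expected calls on every input. The best pivot rule makes $n^{\alpha_d+o(1)}$ calls in the worst case, where

$$\lfloor d/2\rfloor+d/140\;\le\;\alpha_d\;\le\;(1-\delta)(d-1)$$

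for a very small absolute constant $\delta>0$. Thus random pivots are polynomially suboptimal, yet no rule attains the known bound $O(n^{\lfloor d/2\rfloor})$ on the number of maximal valid rectangles. In a $d$-dimensional space, exponents arbitrarily close to $\alpha_d$ are forced even by inputs with only $O(n)$ such rectangles. The lower bounds are unconditional and survive the algorithm's pruning optimization.

## 1. INTRODUCTION

Record matching programs decide whether two records describe the same entity by comparing names, addresses and other attributes. Choosing the comparisons and their thresholds by hand is difficult. Chaudhuri, Chen, Ganti and Kaushik [3] showed how to obtain them from labeled record pairs. Each pair becomes a point whose coordinates are similarity values, and a similarity join becomes the region above a corner. The task is to find a corner with many positive points and no negative point above it.

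Their algorithm, QuickCorners, picks a negative point above the current corner. Some threshold must rise to exclude this pivot, so the algorithm tries each threshold in turn and recurses.

The recursive calls overlap. Suppose three non-matching pairs have the following similarity values.

| Pair | Name | Address | Phone |
|---|---|---|---|
| $p$ | 0.2 | 0.5 | 0.8 |
| $q$ | 0.5 | 0.8 | 0.2 |
| $r$ | 0.8 | 0.2 | 0.5 |

If we pivot on $p$, then $q$ survives in both the Name branch and the Address branch, and must be handled twice. Either of the other pivots has the same defect.

**Challenges:** Section 4.2 of [3] leaves open how much work this overlap causes. A further question is whether it can be avoided by choosing pivots well, as one does in Quicksort. A lower bound must handle rules that inspect the whole input and plan arbitrarily far ahead. An upper bound must handle calls in which all pivots look equally good.

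Our contributions, under the assumptions in the abstract, are as follows.

1. We give an exact formula for the expected number of valid corners visited with random pivots and no pruning. It does not depend on where the points lie (Theorem 1).
2. We construct a pivot rule that lowers the exponent $d-1$ by a constant fraction, for every $d\ge3$ (Theorem 3). Linear time per call suffices to come arbitrarily close to the optimal exponent $\alpha_d$ (Theorem 10).
3. We prove that $\alpha_d$ exceeds $\lfloor d/2\rfloor$ by an amount linear in $d$. In particular, $\alpha_3>1.35$ and $\alpha_4>2.05$ (Theorem 8).
4. We show that pivot selection cannot make the algorithm output-sensitive. In $d$ dimensions, inputs with linearly many maximal valid rectangles already force every exponent below $\alpha_d$, even with pruning (Theorems 9 and 11).

We do not determine $\alpha_d$ exactly. Our value $\delta=2^{-98}$ establishes a separation and is not a practical speedup.

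Section 2 discusses related work and Section 3 defines the problem. Section 4 gives upper bounds and Section 5 gives lower bounds. Section 6 treats the cost of choosing pivots and the effect of pruning. We conclude in Section 7.

## 2. RELATED WORK

The problem solved by QuickCorners is the one-sided version of the maximum box problem of Eckstein et al. [5]. Backer and Keil [1] solve the box problem by enumerating maximal empty boxes. Giannopoulos et al. [6] prove it W[1]-hard in the dimension. Their result is conditional and concerns all algorithms. Ours are unconditional and concern one branching scheme.

A set of $n$ points in $d$ dimensions has $O(n^{\lfloor d/2\rfloor})$ maximal empty orthants, and this is tight [2, 9]. They can be enumerated in an output-sensitive manner [9]. They also appear as local upper bounds in multi-objective optimization, where redundant corners are explicitly removed or avoided [10]. QuickCorners without pruning visits all of them, which gives a worst-case lower bound of $\Omega(n^{\lfloor d/2\rfloor})$ for every pivot rule. We know of no stronger earlier bound.

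Quick Hypervolume [11] and its successor [8] also divide space around a pivot. Their subregions are disjoint, so our lower bounds do not apply to them. The closest result in spirit is Takata's [12], which shows that the sequential method for listing minimal hitting sets is not output-polynomial under any order of the edges. That construction uses a growing number of Boolean variables, whereas our dimension is fixed.

We use several standard tools: a Quicksort-type recurrence, amplification by lexicographic products, Fekete's argument for the existence of limits, and divide and conquer with $\varepsilon$-nets [4, 7].

## 3. PROBLEM DEFINITION

Examples are points in a $D$-dimensional similarity space, and a join may use at most $d\le D$ dimensions. Both numbers are fixed, and hidden constants may depend on them. Only the order of values in each dimension matters. We therefore allow arbitrary real coordinates, and write $-\infty$ for an unused threshold.

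*Definition 1.* For a corner $c$, let $urect(c)=\{x: x[i]>c[i]\text{ for all }i\}$. The corner and its rectangle are *valid* if the rectangle contains no negative point. A *skyline* is a finite set in which no point exceeds another in every dimension. Throughout, the points of a skyline have distinct values in each dimension.

QuickCorners starts with the skyline of the negative examples and the corner $(-\infty,\dots,-\infty)$. A call at $c$ returns at once if more than $d$ coordinates of $c$ are finite. Otherwise, its *live set* $S$ consists of the skyline points in $urect(c)$. If $S$ is empty, the call counts the positive points in the rectangle. If not, it picks a pivot $p\in S$ and makes $D$ calls, the $i$th of which replaces $c[i]$ by $p[i]$. That call has live set

$$S_i(p)=\{z\in S: z[i]>p[i]\}.$$

A *pivot rule* is any method of picking $p$. We omit pruning until Section 6. We also take $D=d$ until then, except in Theorem 1.

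*Definition 2.* Let $I(S)$ be the least possible number of pivot steps for a skyline $S$. That is, $I(\emptyset)=0$ and

$$I(S)=1+\min_{p\in S}\sum_{i=1}^d I(S_i(p)).$$

The least possible number of leaves is $L(S)=(d-1)I(S)+1$. It satisfies $L(\emptyset)=1$ and $L(S)=\min_p\sum_iL(S_i(p))$.

*Definition 3. (Optimal pivot exponent)* Let $I_d(n)$ be the maximum of $I(S)$ over $d$-dimensional skylines with at most $n$ points. Set

$$\alpha_d=\limsup_{n\to\infty}\frac{\log I_d(n)}{\log n}.$$

In two dimensions the children of a pivot partition the other live points. Hence $I(S)=|S|$ and $\alpha_2=1$.

## 4. ALGORITHMS

### 4.1 Random Pivots

The joint distribution of the sizes of the children depends on the input. The distribution of each individual size does not, and this determines the expectation.

**THEOREM 1.** *On every skyline of $n\ge1$ points, QuickCorners with uniformly random pivots and no pruning makes an expected*

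$$\sum_{j=1}^{d}\binom Dj\binom{n-1}{j-1}$$

*calls that evaluate a valid corner. For $d\ge2$, the expected number of all calls is $\Theta(n^{d-1})$.*

*Proof.* Fix a set $A$ of $j$ dimensions, where $1\le j\le d$. The calls that use only dimensions in $A$ form a subtree. We claim that its expected number of leaves is $\binom{n+j-1}{j-1}$. This holds for $n=0$. For $n\ge1$, each $|S_i(p)|$ is uniform on $\{0,\dots,n-1\}$. By induction, the expectation is

$$\frac jn\sum_{m=0}^{n-1}\binom{m+j-1}{j-1}=\frac jn\binom{n+j-1}{j}=\binom{n+j-1}{j-1}.$$

This is the number of multisets of size $n$ over $A$. By inclusion and exclusion, the expected number of leaves that use exactly $A$ is the number of such multisets with full support, namely $\binom{n-1}{j-1}$. Summing over $A$ gives the formula.

For $|A|=d\ge2$, the subtree has fewer internal nodes than leaves. Every call except the first is one of the $D$ children of an internal node of such a subtree. This gives the second claim. $\square$

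### 4.2 A Better Pivot Rule

Theorem 1 suggests charging $|S|^{d-1}$ for a live set $S$. For an average pivot, the charges of the children add up to about the charge of the parent. We gain if some pivot is noticeably better than average.

Otherwise, almost all pivots are close to average. Then few points are near the bottom in two dimensions, because such points are much worse than average. We show that a random pivot creates more of these points than it destroys. Our potential function gives credit for them.

Let $d\ge3$, and put $k=d-1$, $\sigma=2^{-11}$, $\lambda=2^{-49}$ and $\delta=\lambda^2$. For a skyline $S$ of $n\ge1$ points, let $\mathbb E$ denote the average over $S$, and define

$$a_i(p)=\frac{|S_i(p)|}{n},\qquad b_i(p)=k(1-a_i(p)),\qquad X(p)=\sum_i a_i(p)^k .$$

We call $b_i(p)$ a *height* of $p$. It is $k/n$ times the rank of $p$ from the bottom in dimension $i$. Note that $1-b_i\le a_i^k\le e^{-b_i}$.

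Each $a_i$ takes the values $0,1/n,\dots,(n-1)/n$ once. Comparison with an integral gives

$$\mathbb E\sum_i a_i^{k/s}\le\frac{d}{k/s+1}\le s\qquad(s\ge1). \tag{1}$$

In particular, $\mathbb EX\le1$. Since $b_ia_i^{k/2}\le b_ie^{-b_i/2}\le1$, we also have

$$\mathbb E\sum_i a_i^kb_i\le2. \tag{2}$$

*Definition 4.* Let $b(p)$ be the second smallest height of $p$, and let $f(p)=(1-4b(p))_+$, where $x_+=\max(x,0)$. The point $p$ is *pinched* if $f(p)>0$. Set

$$V(S)=k\,\mathbb Ef,\qquad \Phi(S)=n^{(1-\delta)k}e^{-\lambda V(S)},\qquad\Phi(\emptyset)=0.$$

**LEMMA 2.** *If $n\ge4k/\sigma$, some $p\in S$ satisfies $\sum_i\Phi(S_i(p))\le(1-\delta)\Phi(S)$.*

*Proof.* Let $Z$ be the set of pinched points, and let $R(p)=\sum_i\Phi(S_i(p))/\Phi(S)$.

**Step 1: The change in $V$.** Call a pair $(z,i)$ *exposed* if $z\notin Z$, $a_i(z)\ge8\sigma$, and $b_j(z)\le\sigma$ for some $j\ne i$. Define a loss and a gain by

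$$\ell_i(p)=\frac kn\,|Z\setminus S_i(p)|+2b_i(p)\frac{|Z|}{n},$$

$$g_i(p)=\frac{k}{2n}\,\bigl|\{z:(z,i)\text{ is exposed and }0<b_i(z)-b_i(p)\le\sigma\}\bigr|.$$

Then $0\le\ell_i(p)\le3b_i(p)$ and $0\le g_i(p)\le1$. We claim that every nonempty child satisfies

$$V(S_i(p))\ge V(S)+g_i(p)-\ell_i(p). \tag{3}$$

Write $a=a_i(p)$, and use primes for quantities computed in the child. Heights grow by a factor of at most $1/a$. So a surviving $z\in Z$ has

$$f'(z)\ge f(z)-\min(1,\,1/a-1)\ge f(z)-2(1-a).$$

A point $z$ counted by $g_i(p)$ survives, and for it $a\ge a_i(z)\ge8\sigma$. Its new heights in dimensions $i$ and $j$ are at most $\sigma/a\le1/8$, so $f'(z)\ge1/2$. Now (3) follows from $V(S_i(p))\ge\frac kn\sum_{z\in S_i(p)}f'(z)$ and $f\le1$.

**Step 2: Linearization.** Put $t=k\ln(1/a)\ge b_i(p)$. By (3), the $i$th term of $R(p)$ is at most $e^{-t}e^u$, where $u=\lambda^2t+\lambda(\ell_i(p)-g_i(p))$. We have $|u|\le\lambda(4t+1)$, so

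$$e^u\le1+u+\tfrac12u^2e^{|u|}\le1+u+\lambda^2(4t+1)^2e^{t/2}.$$

Also, $te^{-t}+(4t+1)^2e^{-t/2}\le150e^{-t/4}$ for $t\ge0$. Therefore

$$R\le X+\lambda(W-G)+\lambda^2Q, \tag{4}$$

where $W=\sum_ia_i^k\ell_i$, $G=\sum_ia_i^kg_i$ and $Q=150\sum_ia_i^{k/4}$. By (1) and (2), $\mathbb EW\le6$ and $\mathbb EQ\le600$.

Let $\eta=\mathbb E(1-X)_+$. If $\eta>7\lambda$, then (4) gives $\mathbb E(1-R)_+\ge\eta-6\lambda-600\lambda^2\ge\delta$, and we are done. So assume that $\eta\le7\lambda$.

**Step 3: The loss is small.** Since $\mathbb EX\le1$, we have $\mathbb E(X-1)_+\le\eta$. A pinched point has two heights below $1/4$, and so has $X>3/2$. Consequently,

$$|Z|\le2\eta n,\qquad\sum_{z\in Z}X(z)\le3\eta n. \tag{5}$$

A point $z$ is missing from $S_i(p)$ exactly when $a_i(p)\le a_i(z)$. Moreover,

$$\frac kn\sum_{p:\,a_i(p)\le a_i(z)}a_i(p)^k\le k\left(\frac{a_i(z)^{k+1}}{k+1}+\frac{a_i(z)^k}{n}\right)\le2a_i(z)^k.$$

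Summing over $i$ and $z\in Z$, and using (5), the first part of $\ell_i$ contributes at most $6\eta$ to $\mathbb EW$. By (2) and (5), the second part contributes at most $8\eta$. Thus $\mathbb EW\le14\eta$.

**Step 4: The gain is larger.** If $(z,i)$ is exposed, then $b_i(z)\ge1/4$, because $z$ is not pinched. So $z$ is counted by $g_i(p)$ for $\lfloor\sigma n/k\rfloor\ge\sigma n/(2k)$ pivots $p$. Each of them has $a_i(p)\ge a_i(z)$. Hence

$$\mathbb EG\ge\frac{\sigma}{4n}\sum_{(z,i)\text{ exposed}}a_i(z)^k. \tag{6}$$

At least $\sigma n/4$ pairs $(z,j)$ satisfy $\sigma/2<b_j(z)\le\sigma$. Each contributes at least $1/2$ to $X(z)$, so by (5) at most $6\eta n$ of them have $z\in Z$. A point outside $Z$ occurs in at most one such pair. Thus at least $(\sigma/4-6\eta)n$ points outside $Z$ occur in one. For each of these points,

$$\sum_{i:\,(z,i)\text{ exposed}}a_i(z)^k\ge X(z)-e^{-\sigma/2}-k(8\sigma)^k\ge\frac\sigma4-(1-X(z))_+.$$

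Here we used $1-e^{-\sigma/2}\ge\sigma/3$ and $k(8\sigma)^k\le128\sigma^2=\sigma/16$. The latter bound is where $d\ge3$ is needed. Substituting in (6),

$$\mathbb EG\ge\frac\sigma4\left(\frac\sigma4\left(\frac\sigma4-6\eta\right)-\eta\right)\ge\frac{\sigma^3}{64}-\eta=1024\lambda-\eta.$$

Finally, (4) and $\eta\le7\lambda$ give

$$\mathbb ER\le1+\lambda(15\eta-1024\lambda)+600\lambda^2\le1-\delta.\qquad\square$$

**THEOREM 3.** *For $d\ge3$, the rule that minimizes $\sum_i\Phi(S_i(p))$ makes $O(n^{(1-\delta)(d-1)})$ calls. Hence $\alpha_d\le(1-\delta)(d-1)$.*

*Proof.* Every nonempty $S$ has $\Phi(S)\ge e^{-\lambda k}$. Choose $C\ge e^{\lambda k}/\delta$ so large that the rule takes at most $C\Phi(S)$ pivot steps whenever $|S|<4k/\sigma$. For larger $S$, induction and Lemma 2 bound the number of steps by $1+C(1-\delta)\Phi(S)\le C\Phi(S)$. Since $V\ge0$, the theorem follows. $\square$

## 5. LOWER BOUNDS

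We first show that a single finite example gives a lower bound on $\alpha_d$. We then construct examples in three and four dimensions, and finally reduce the number of maximal rectangles.

### 5.1 Combining Examples

A *section* of $S$ is a set of the form $S\cap urect(c)$. Work on one section cannot replace work on a disjoint one.

**LEMMA 4.** *If $A$ and $B$ are disjoint sections of $S$, then $I(S)\ge I(A)+I(B)$. In particular, passing to a section cannot increase $I$ or $L$.*

*Proof.* We use induction on $|S|$, the empty case being trivial. Let $p$ be an optimal pivot. The sets $A\cap S_i(p)$ and $B\cap S_i(p)$ are disjoint sections of $S_i(p)$. Hence

$$I(S)\ge1+\sum_iI(A\cap S_i(p))+\sum_iI(B\cap S_i(p)).$$

If $p\in A$, the first sum is at least $I(A)-1$. If $p\notin A=S\cap urect(c)$, then $p[i]\le c[i]$ for some $i$. In that case $A\subseteq S_i(p)$, and the sum is at least $I(A)$. The same holds for $B$, and $p$ belongs to at most one of the two sets. $\square$

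*Definition 5.* The *product* $S[T]$ of two $d$-dimensional skylines replaces each point of $S$ by a tiny translated copy of $T$, called its *cluster*. The copies are small enough to occupy disjoint ranges in every dimension. The product is a skyline of $|S||T|$ points.

**LEMMA 5.** *$I(S[T])\ge I(S)I(T)$. Consequently, every skyline satisfies $I(S)\le|S|^{\alpha_d}$, and $I_d(n)=n^{\alpha_d+o(1)}$.*

*Proof.* Assume that both sets are nonempty, and use induction on $|S|$. Suppose the optimal pivot is the copy of $p\in T$ in the cluster of $q\in S$. Its $i$th child is the disjoint union of $S_i(q)[T]$ and a copy of $T_i(p)$.

Both parts are sections of the child. The first is cut out by a threshold in dimension $i$. The second is cut out by a corner just below the cluster of $q$, since every other cluster is lower in some dimension. By Lemma 4 and induction,

$$I(S[T])\ge I(T)\sum_iI(S_i(q))+1+\sum_iI(T_i(p))\ge I(T)(I(S)-1)+I(T)=I(S)I(T).$$

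For $|S|\ge2$, repeated products give $I_d(n)\ge I(S)^{\lfloor\log n/\log|S|\rfloor}$. So the lower limit of $\log I_d(n)/\log n$ is at least $\log I(S)/\log|S|$. The upper limit is at most the supremum of these ratios. Both limits therefore equal that supremum. $\square$

We can also combine examples that use different dimensions.

**LEMMA 6.** *For $d,d'\ge2$, we have $\alpha_{d+d'}\ge\alpha_d+\alpha_{d'}$ and $\alpha_{d+1}\ge\alpha_d$.*

*Proof.* Let $S$ and $T$ be skylines on disjoint blocks of $d$ and $d'$ dimensions. Give the points of $T$ distinct values above all of $S$ in the first block, and do the reverse in the second. The union is a skyline.

We claim that $L(S'\cup T')\ge L(S')L(T')$ for all $S'\subseteq S$ and $T'\subseteq T$, where the factors are computed in their own blocks. A pivot $p\in S'$ has the sets $S'_i(p)\cup T'$, for $i$ in the first block, among its children. By induction, these need at least $\sum_iL(S'_i(p))L(T')\ge L(S')L(T')$ leaves. Pivots in $T'$ are symmetric.

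Taking worst-case $S$ and $T$ of at most $n$ points each gives the first inequality, by Lemma 5. For the second, append a dimension with arbitrary distinct values and ignore the branches on it. $\square$

### 5.2 Examples in Three and Four Dimensions

By Lemma 5, any unbounded gain over $n^2$ in four dimensions becomes a polynomial gain. We obtain a logarithmic gain from two parallel rows of points.

Map a planar point $(x,y)$ to $(x,-x,y,-y)$. A planar set with distinct coordinates becomes a skyline. The children of a pivot consist of the points to its right, to its left, above it and below it. A *run* is a planar sequence in which $x$ increases and $y$ decreases. Let $L(a,b)$ be the least number of leaves for two runs of $a-1$ and $b-1$ points, the second lying entirely above and to the right of the first.

**LEMMA 7.** *For all integers $a,b\ge1$,*

$$L(a,b)\ge\Lambda(a,b):=a^2+b^2-ab+ab\ln\frac{a^2b^2}{a^2+b^2}.$$

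*Proof.* A pivot in the first run splits it into runs of $a'-1$ and $a''-1$ points, where $a'+a''=a$. Each piece appears in two children, once alone and once with the second run. This pivot therefore leads to at least

$$L(a',b)+L(a'',b)+L(a',1)+L(a'',1) \tag{7}$$

leaves. The situation for the second run is symmetric.

For $b=1$, induction gives $L(a,1)\ge2a'^2+2a''^2\ge a^2$, starting from $L(1,1)=1$. Since $\Lambda(a,1)\le a^2$, the lemma holds when either run is empty.

Now let $a,b\ge2$, and use induction on $a+b$. By symmetry, assume that the optimal pivot is in the first run. The function $F(x)=\Lambda(x,b)+x^2$ has

$$F''(x)=4-\frac{2b^3(x^2-b^2)}{x(x^2+b^2)^2}.$$

The fraction is nonpositive for $0<x\le b$ and at most $1$ for $x\ge b$. Thus $F$ is convex, and (7) is at least $F(a')+F(a'')\ge2F(a/2)$. With $t=b/a$,

$$2F(a/2)-\Lambda(a,b)=ab\left(t-\ln\frac{1+4t^2}{1+t^2}\right).$$

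This is nonnegative. Indeed, $\ln y\le(y-1)/\sqrt y$ for $y\ge1$, and $(1+4t^2)(1+t^2)\ge9t^2$, so

$$\ln\frac{1+4t^2}{1+t^2}\le\frac{3t^2}{\sqrt{(1+4t^2)(1+t^2)}}\le t.\qquad\square$$

**THEOREM 8.** *We have $\alpha_3>1.35$ and $\alpha_4>2.05$. For every $d\ge3$, we have $\alpha_d\ge\lfloor d/2\rfloor+d/140$.*

*Proof.* **Three dimensions.** A *triangle of side $m$* is a translate of $\{x\in\mathbb Z_{\ge0}^3:x_1+x_2+x_3=m\}$, with coordinates perturbed by less than $1/3$ to make them distinct. It is a skyline, and it is empty for $m=-1$.

Let $\gamma=\ln3/\ln(3/2)$. We claim that every triangle of side $m\ge-1$ has $L\ge((m+3)/2)^\gamma$. This holds for $m=-1$. The $i$th child of a pivot $x$ has a triangle of side $m-x_i-1$ as a section. Lemma 4, induction and convexity give

$$L\ge\sum_{i=1}^3\left(\frac{m-x_i+2}{2}\right)^\gamma\ge3\left(\frac{m+3}{3}\right)^\gamma=\left(\frac{m+3}{2}\right)^\gamma.$$

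The triangle has $\Theta(m^2)$ points, so $\alpha_3\ge\gamma/2>1.35$.

**Four dimensions.** Take $a=b=2^{23}$ in Lemma 7. The skyline has fewer than $2^{24}$ points, and $L\ge2^{46}(1+45\ln2)>2^{51}+1$. So $I>\frac83\cdot2^{48}$. By Lemma 5,

$$\alpha_4\ge2+\frac{\log_2(8/3)}{24}>2.05.$$

**Higher dimensions.** Split $d\ge4$ into $\lfloor d/4\rfloor$ blocks of four dimensions, at most one block of two, and at most one extra dimension. Lemma 6 gives

$$\alpha_d\ge\lfloor d/2\rfloor+0.05\lfloor d/4\rfloor\ge\lfloor d/2\rfloor+d/140.\qquad\square$$

### 5.3 Inputs with Few Maximal Rectangles

One might hope that a good rule is at least fast when there are few maximal valid rectangles. We rule this out by adding $d$ points to each cluster. They force any valid corner that cuts into the original cluster to do so with all of its thresholds.

**THEOREM 9.** *For every $d\ge2$ and $\varepsilon>0$, there are arbitrarily large $d$-dimensional skylines with $n$ points, $O(n)$ maximal valid rectangles, and $I=\Omega(n^{\alpha_d-\varepsilon})$. The constants depend on $d$ and $\varepsilon$.*

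*Proof.* Let $M(T)$ count the maximal valid rectangles of $T$. A *witness* for a finite coordinate $c[i]$ is a skyline point $w$ with $w[i]=c[i]$ and $w[j]>c[j]$ for all $j\ne i$. A valid rectangle is maximal exactly when each finite coordinate of its corner has a witness.

Form $T^+$ by adding *guards* $z^1,\dots,z^d$ to $T$. The guard $z^j$ lies below all of $T$ in dimension $j$ and above all of $T$ in the other dimensions. Then $T^+$ is a skyline with $T$ as a section. Hence $I(T^+)\ge I(T)$.

Choose $S$ with $s=|S|\ge2$ and $I(S)\ge s^{\alpha_d-\varepsilon}$. We claim that

$$M(S[T^+])\le sM(T)+(sd+1)^d. \tag{8}$$

At most $(sd+1)^d$ corners have all their witnesses among the $sd$ new guards. Any other corner $c$ of a maximal valid rectangle has a witness $w$ in one of the $s$ copies of $T$. Consider the guards of that copy.

For each $j$, the guard $z^j$ exceeds $w$, and hence $c$, outside dimension $j$. Validity forces $z^j[j]\le c[j]\le w[j]$. Clusters occupy disjoint ranges, so the witness of $c[j]$ is either $z^j$ or a point of the same copy of $T$. Replace the coordinates of the first kind by $-\infty$. The result is the corner of a maximal valid rectangle for this copy, and together with the copy it determines $c$. This proves (8).

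Now set $T_1=S$ and $T_{h+1}=S[T_h^+]$. Then $|T_{h+1}|=s(|T_h|+d)$, so $|T_h|=\Theta(s^h)$. By (8), $M(T_h)=O(s^h)$. By Lemma 5, $I(T_h)\ge I(S)^h\ge s^{h(\alpha_d-\varepsilon)}$. $\square$

## 6. DISCUSSION

We now return to the full algorithm, with any fixed $D\ge d$.

### 6.1 The Cost of Choosing Pivots

The definition of $\alpha_d$ allows unlimited computation in each call. This freedom does not affect the exponent, because it suffices to plan optimally for a small sample.

**THEOREM 10.** *For fixed $2\le d\le D$ and $\varepsilon>0$, there is a deterministic pivot rule that makes $O(n^{\alpha_d+\varepsilon})$ calls and takes time linear in the size of the live set in each call.*

*Proof.* We use the following fact [4, 7]. For fixed $D$ and $r\ge2$, and any $m$ points, one can find in $O(m)$ time a subset $N$ of at most $r$ points such that every upper rectangle missing $N$ contains at most $\theta m$ of the points. Here $\theta=C_D(\log r)/r$.

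The rule works in phases. At the start of a phase, it computes $N$ for the live set and chooses a set $A$ of $d$ dimensions containing those already used. It then follows an optimal tree for the skyline of the projection of $N$ onto $A$. By Lemma 5, this tree has at most $r^{\alpha_d}$ pivot steps.

The phase ends at a leaf of this tree, or on a branch outside $A$. At a leaf, no point of $N$ is live, so at most a $\theta$ fraction of the live set remains. A branch outside $A$ uses a new dimension.

Let $C_j(m)$ be the largest number of calls from the start of a phase with at most $m$ live points and at least $j$ used dimensions. Then $C_{d+1}(m)=1$, and for $j\le d$,

$$C_j(m)\le r^{\alpha_d}\bigl(1+d\,C_j(\theta m)+D\,C_{j+1}(m)\bigr).$$

Choose the constant $r$ so that $d\,r^{\alpha_d}\theta^{\alpha_d+\varepsilon}\le1/2$. Downward induction on $j$ gives $C_j(m)=O(m^{\alpha_d+\varepsilon})$ for $m\ge1$. $\square$

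### 6.2 Pruning

The pruning optimization of [3] discards a call whose rectangle contains fewer positive points than the best valid rectangle found so far. We allow it to discard ties as well. The same paper observes that real examples tend to be *monotonic*: each positive point exceeds each negative point in some dimension. Our lower bounds hold under both conditions.

**THEOREM 11.** *Let $S$ be a $d$-dimensional skyline of $n$ points, and fix $D\ge d$. There is a monotonic input with $n$ negative and $n$ positive points on which QuickCorners with pruning makes $\Omega(I(S))$ calls under every pivot rule. If $D=d$, its negative points are exactly $S$.*

*Proof.* Append $D-d$ dimensions with arbitrary distinct values to obtain the negative points. For each negative point $p$, add the positive point $p+(\rho,\dots,\rho)$, where $\rho>0$ is smaller than every gap between values in a dimension. The input is monotonic because the negative points form a skyline.

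Suppose a valid rectangle $urect(c)$ contains the positive partner of $p$. Then $p[i]\le c[i]<p[i]+\rho$ for some $i$. Each dimension accounts for at most one such $p$, so a valid rectangle contains at most $D$ positive points.

A call with more than $D$ live points contains all their partners, and so is never pruned. Now consider the calls that use only the first $d$ dimensions. Each pruned call among them can be completed with a bounded number of pivot steps. Completing all of them gives a full recursion tree for $S$, which has at least $I(S)$ pivot steps. $\square$

## 7. CONCLUSION

We analyzed QuickCorners in fixed dimension, with distinct similarity values and no false matches. For every $d\ge3$, the optimal pivot exponent lies strictly between $\lfloor d/2\rfloor$ and the exponent $d-1$ of random pivots, and both gaps grow linearly with $d$. Even the best rule is far from output-sensitive. Reaching the bounds of [9] therefore requires a change to the recursion itself, such as the removal of redundant corners. The exact value of $\alpha_d$ remains open, already for $d=3$.
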